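# Efficiency of Equilibria in Centrally Committed Electricity Markets with Short-Lived Offers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a centrally committed electricity market dispatches generators at least cost when many firms with different fixed and variable costs behave strategically. Our market has one node, complete information, one unit per firm, equal capacities, and no pivotal firm. Offers are uncapped, and offers and make-whole payments are hourly. An offer is *cost-covering* if neither of its two parts understates cost.

We prove that every pure equilibrium in cost-covering offers minimizes true system cost. Our main result extends this conclusion to every mixed and correlated equilibrium in bounded cost-covering offers, provided that the reserve is competitive. Depending on costs, this requires either that the two cheapest idle units be tied or that a single idle unit offer at cost. We bound the loss explicitly when the condition holds only approximately. In the same setting, a self-committed market can cost an arbitrarily large multiple of the minimum. We also give results on pure equilibria with unequal capacities or below-cost offers. Examples show that efficiency can fail with long-lived offers, daily netting of make-whole payments, below-cost offers, unequal capacities, or an uncompetitive reserve.

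*Keywords:* OR in energy, unit commitment, make-whole payment, market design, correlated equilibrium

## 1. Introduction

A wholesale electricity market must decide which generating units run, and it must do so from offers that need not reflect costs. Under a centrally committed design, firms offer a fixed cost and an energy price, and a market operator (MO) chooses commitment and dispatch together. Because a uniform price need not cover offered costs (Scarf, 1994; O'Neill et al., 2005), the MO pays any shortfall through a make-whole payment. Under a self-committed design, firms offer only an energy price and receive no such payment. Sioshansi et al. (2010) and Ahlqvist et al. (2022) compare the designs. The case for central commitment is that it minimizes cost. A basic objection is that it minimizes only *offered* cost, and that make-whole payments invite inflated offers.

Equilibrium analysis of this objection covers special cases. Sioshansi and Nicholson (2011) study a symmetric duopoly, and Duggan and Sioshansi (2019) a symmetric oligopoly. Wang et al. (2012) characterize equilibria of a duopoly with make-whole payments. Byers and Eldridge (2022) show by simulation that generators can learn to profit from understating costs. For energy-only auctions, von der Fehr and Harbord (1993) and Fabra et al. (2006) show that asymmetric firms can be dispatched inefficiently in equilibrium. Caragiannis et al. (2025) compare equilibrium prices in such auctions with many firms.

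The closest work is that of Jiang and Sioshansi (2024), who optimize the offer of one firm against fixed rivals with equal capacities and different costs. In one of their examples, central commitment has no efficiency loss once offers are short-lived, meaning that they can vary by hour. They leave open whether this is general, and what happens when several firms are strategic.

This paper addresses both questions. Make-whole payments let a firm price its output by a two-part tariff, so our analysis draws on the theory of pay-as-bid auctions. Bernheim and Whinston (1986) build efficient equilibria of menu auctions from offers that add a constant to cost. Dütting et al. (2013) and de Keijzer et al. (2013) show that all pure equilibria of certain pay-as-bid auctions are efficient. Such conclusions often fail for mixed equilibria (Roughgarden et al., 2017). Dütting et al. (2014) and Feldman et al. (2016) obtain positive results for correlated equilibria of first-price auctions with one-dimensional bids. We borrow from the latter the idea of deviating at the extreme of the distribution of accepted bids.

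Those results do not apply here. Offers have two dimensions, and a firm that lowers one of them may be moved to a less profitable output level. Moreover, a firm receives the greater of its own offer and a revenue that is set by a rival's offer.

We make two main contributions, under the assumptions of Section 2. First, we show that every pure equilibrium in cost-covering offers is efficient, for any number of firms and any costs (Theorem 1). Customers pay no more than in any pure self-committed equilibrium in which no offer risks a loss and the marginal firm is strategic. Second, we show that efficiency survives arbitrary randomization and correlation of bounded cost-covering offers if the reserve is competitive, and we bound the loss if it is nearly so (Theorem 2). For instance, if the idle units have no fixed costs, it is enough that the cheapest of them offers at cost. Every other firm may be strategic.

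Section 2 formulates the two designs, and Section 3 treats self-commitment. Sections 4 and 5 treat pure and randomized equilibria under central commitment, with one proof deferred to the appendix. Section 6 gives examples, and Section 7 concludes.

## 2. Model Assumptions and Formulations

### 2.1. Model Notation

Each firm $j\in\mathcal G$ owns one unit of capacity $K$. Producing $x\in(0,K]$ for an hour costs $c_j^f+c_j^vx$, where $c_j^f,c_j^v\ge0$. An idle unit costs nothing.

**Assumption 1.** *There are no transmission or intertemporal constraints. The firms know demand and one another's costs.*

**Assumption 2.** *Offers are non-negative, uncapped, and submitted separately for each hour. Make-whole payments are computed separately for each hour.*

Profits are then additive across hours, and an equilibrium of the multi-hour game induces an equilibrium in each hour. We therefore study one hour, with demand $D$.

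**Assumption 3.** *$D=mK+r$, where $m\ge1$ is an integer and $0<r<K$, and $|\mathcal G|\ge m+2$.*

An *assignment* designates $m$ *inframarginal* firms, which produce $K$, and one *marginal* firm, which produces $r$. These firms are *active* and the rest are *inactive*. For fixed commitments, dispatch is a linear program whose vertices have at most one partly loaded unit. Hence some assignment always minimizes cost, whether true or offered. An assignment is *efficient* if it minimizes true cost. Its *loss*, $\Lambda$, is its true cost less that minimum.

We write
$$c_j^K=c_j^f+Kc_j^v,\qquad c_j^r=c_j^f+rc_j^v,\qquad c_j^s=c_j^K-c_j^r$$
for the full-load cost, the part-load cost, and the step between them. We let $\bar\eta$ be the $(m+2)$th smallest of the numbers $c_j^r/r$.

### 2.2. Model of Self-Committed Design

Firm $j$ offers an energy price $b_j^v$. The MO selects an assignment in merit order and pays the marginal firm's offer, $\eta$, for all energy. As in Sioshansi and Nicholson (2011), a firm incurs its fixed cost only if it is dispatched. An offer *risks no loss* if $b_j^v\ge c_j^r/r$.

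### 2.3. Model of Centrally Committed Design

Firm $j$ offers a pair $(b_j^f,b_j^v)$, from which $b_j^K$, $b_j^r$, and $b_j^s$ are defined as for costs. The MO selects an assignment of least offered cost. The energy price $\eta$ is the marginal firm's energy offer. Including its make-whole payment, an active firm with output $x_j$ receives
$$\max\{\eta x_j,\;b_j^f+b_j^vx_j\}.$$
In particular, the marginal firm receives exactly its offer. The *settlement cost* is the sum of all payments.

**Definition 1.** *An offer is cost-covering if $b_j^f\ge c_j^f$ and $b_j^v\ge c_j^v$.*

In terms of the markups $\kappa_j=b_j^K-c_j^K$ and $\rho_j=b_j^r-c_j^r$, this means
$$0\le (r/K)\kappa_j\le\rho_j\le\kappa_j.\tag{1}$$
A firm's *accepted markup* is $\kappa_j$, $\rho_j$, or $0$, according as it is inframarginal, marginal, or inactive. Its profit is at least its accepted markup, with equality unless it is inframarginal.

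### 2.4. Additional Assumptions

**Assumption 4.** *The MO breaks ties by a fixed ranking of the assignments.*

Statements about *every* equilibrium hold for any ranking. Whenever we *construct* an equilibrium, we rank assignments by true cost, as is customary in Bertrand models.

Any set of firms may be *price takers*, which offer their true costs (or $c_j^r/r$ under self-commitment). The other firms are *strategic*.

**Definition 2.** *A cost-covering equilibrium is a probability distribution, with bounded support, on profiles of cost-covering offers, such that no strategic firm can raise its expected profit by replacing its offer with a cost-covering offer that depends measurably on its own original offer. It is pure if the distribution is a point mass.*

This is correlated equilibrium (Aumann, 1974), so it includes mixed Nash equilibrium. The definition tests only cost-covering deviations. Thus our efficiency results also apply to each equilibrium of the unrestricted game whose offers are bounded and cost-covering. Cost covering is the counterpart of the no-overbidding condition in auction theory. It is a real restriction, as Section 6.2 shows.

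## 3. Equilibria under Self-Committed Design

We record a benchmark. The construction in part (b) is that of von der Fehr and Harbord (1993).

**Proposition 1.** *Under self-commitment:*

*(a) Every pure equilibrium in which no offer risks a loss and the marginal firm is strategic has settlement cost at least $D\bar\eta$.*

*(b) Let $m=1$. Let three firms have zero fixed costs and variable costs $0$, $1$, and $v>K/r$, and let the third be a price taker. There is a pure equilibrium, in which no offer risks a loss, whose cost is $K/r$ times the minimum.*

*Proof.* (a) Some inactive firm offers $\eta$, since otherwise the marginal firm could raise its offer profitably. Hence $m+2$ firms offer at most $\eta$, which gives $\eta\ge\bar\eta$.

(b) Take the offers $(v,1,v)$. The first firm is marginal and earns $rv$, whereas it would earn $K<rv$ if it were inframarginal. The second sells $K$ at price $v$. Either firm becomes inactive if it offers more than $v$. The true cost is $K$ and the minimum is $r$. □

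## 4. Properties and Pure Equilibria of Centrally Committed Design

We begin with the MO's optimality conditions. Throughout, $k$ denotes the marginal firm of the assignment under discussion.

**Lemma 1.** *An assignment minimizes offered cost if and only if, for every inframarginal $i$ and inactive $j$,*
$$b_i^K\le b_j^K,\tag{E1}$$
$$b_k^r\le b_j^r,\tag{E2}$$
$$b_i^s\le b_k^s,\tag{E3}$$
$$b_i^s+b_k^r\le b_j^K,\tag{E4}$$
$$b_i^K\le b_k^s+b_j^r.\tag{E5}$$

*Proof.* Each inequality says that one exchange does not lower cost. The first three swap the roles of two firms. In the fourth, $j$ becomes inframarginal, $i$ marginal, and $k$ inactive. In the fifth, $k$ becomes inframarginal, $j$ marginal, and $i$ inactive. Any other assignment is reached by exchanges of the first kind and at most one exchange of another kind, all on disjoint sets of firms. Their cost changes add. □

Fix an efficient assignment $a^*$. Let $\mathcal I$ be its inframarginal set, $M$ its marginal firm, and $\mathcal L$ its inactive set, which we call the *reserve*. Put
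$$\underline c^K=\min_{j\in\mathcal L}c_j^K,\qquad \underline c^r=\min_{j\in\mathcal L}c_j^r,\qquad \sigma=\max_{i\in\mathcal I}c_i^s,$$
and define
$$p^K=\min\{\underline c^K,\ \underline c^r+c_M^s\},\qquad p^r=\min\{\underline c^r,\ \underline c^K-\sigma\},\qquad p^s=p^K-p^r.$$
The numbers $p^K$ and $p^r$ are the costs of replacing an inframarginal firm and the marginal firm. They are the Vickrey prices of an assignment market (Leonard, 1983). Let $\pi_j=\max\{0,\,p^K-c_j^K,\,p^r-c_j^r\}$.

**Lemma 2.** *We have $\sigma\le p^s\le c_M^s$. Moreover, $\pi_i=p^K-c_i^K$ for $i\in\mathcal I$, $\pi_M=p^r-c_M^r$, and $\pi_j=0$ for $j\in\mathcal L$.*

*Proof.* Apply Lemma 1 to the true costs. By (E3), $\sigma\le c_M^s$, so $p^s$ is the point of $[\sigma,c_M^s]$ nearest to $\underline c^K-\underline c^r$. By (E1) and (E5), $c_i^K\le p^K$ for $i\in\mathcal I$. By (E2) and (E4), $c_M^r\le p^r$. Together with $p^K\le\underline c^K$ and $p^r\le\underline c^r$, these facts identify each maximum. □

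For any assignment, define firm $j$'s *regret* $g_j\ge0$ as $\pi_j$ less the profit that its role would yield at the prices $(p^K,p^r)$. Payments at these prices total $mp^K+p^r$ under every assignment, and all regrets vanish under $a^*$. Hence
$$\Lambda=\sum_{j\in\mathcal G}g_j.\tag{2}$$

The next lemma describes the incentive that the make-whole payment creates.

**Lemma 3.** *Let $a$ be the assignment of a pure cost-covering equilibrium, and let firm $j$ be marginal or inactive. Then $a$ still minimizes offered cost when $j$'s offer is replaced by its true cost.*

*Proof.* We may assume that $j$ is strategic. Let $H$ denote offered cost after the replacement, and let $u\ge0$ be $j$'s equilibrium profit. The equilibrium offered cost is $H(a)+u$, so every assignment without $j$ costs at least that much. Suppose that $H(a')<H(a)-\epsilon$ for some $a'$ and $\epsilon>0$. If $j$ offers $(c_j^f+u+\epsilon,c_j^v)$, then $a'$ is cheaper than every assignment without $j$. Thus $j$ is active and earns at least $u+\epsilon$, a contradiction. □

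**Theorem 1.** *Under Assumptions 1–4, every pure cost-covering equilibrium is efficient and has settlement cost at most $D\bar\eta$.*

*Proof.* Let $i$ be inframarginal and $j$ inactive. Lemmata 1 and 3 give
$$b_i^K\le c_j^K,\qquad b_k^r\le c_j^r,\qquad b_i^s\le c_k^s,\qquad b_i^s+b_k^r\le c_j^K,\qquad b_i^K\le b_k^s+c_j^r.\tag{3}$$
Because offers are cost-covering, the first four inequalities imply (E1)–(E4) for the true costs. The fifth implies (E5) if $k$ is a price taker.

Suppose that $k$ is strategic. Then some assignment $a'$ without $k$ also minimizes offered cost, since otherwise $k$ could raise $b_k^f$ profitably. Let $q$ be inframarginal under $a'$. Replacing $q$ by $k$ in $a'$ and applying Lemma 3 to $k$ gives $b_q^K-c_k^K\le b_k^r-c_k^r$.

We can choose $q$ with $b_i^K\le b_q^K$. If $i$ is inframarginal under $a'$, take $q=i$. Otherwise, some firm that is inactive in equilibrium is inframarginal under $a'$, and (E1) applies to it. Therefore
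$$c_i^K\le b_q^K\le c_k^s+b_k^r\le c_k^s+c_j^r.$$
This is (E5) for the true costs, and Lemma 1 gives efficiency.

Only $m+1$ firms are active, so some inactive $j$ has $c_j^r\le r\bar\eta$, and hence $c_j^K\le K\bar\eta$. By (3), $r\eta\le b_k^r\le r\bar\eta$ and $b_i^K\le K\bar\eta$. No firm receives more than $\bar\eta$ per unit of output. □

We next show existence, and allow unequal capacities in doing so. An assignment is then a feasible dispatch with exactly one partly loaded firm, which is the marginal firm. The offers that we construct are those of Bernheim and Whinston (1986).

**Proposition 2.** *Allow unequal capacities. In place of Assumption 3, suppose that no set of capacities sums to $D$ and that demand can be met without any one firm.*

*(a) Every pure cost-covering equilibrium in which the inactive firms offer their true costs is efficient.*

*(b) Such an equilibrium exists.*

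*Proof.* (a) The proof of Lemma 3 is unchanged. Apply it to $k$. True cost equals $H$ less the accepted markups of the firms other than $k$. The equilibrium assignment minimizes $H$. It also maximizes each of those markups, because each firm other than $k$ is either fully loaded or offers its true cost.

(b) Let $a^*$ be the first-ranked assignment, and start from truthful offers. Take its active strategic firms in turn, and raise each one's fixed offer as far as is possible with $a^*$ remaining optimal. After $j$'s turn, some optimal assignment omits $j$. That assignment remains optimal, because later increases add at least as much to the cost of $a^*$.

It follows that no deviation raises a firm's accepted markup. Such a deviation would make the selected assignment more costly than an optimal assignment that omits the firm.

It remains to exclude a gain through the energy price, which requires the deviator $j$ to be inframarginal in a new assignment $a'\ne a^*$. Firm $j$'s original markup is constant over positive outputs, and is zero if $j$ is inactive under $a^*$. Its new markup is largest at full load. Thus the deviation does not make $a'$ cheaper relative to $a^*$, and $a'$ is not selected. □

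Without cost covering, an efficient equilibrium still exists. Moreover, the MO can bound the loss of any pure equilibrium from the offers alone.

**Proposition 3.** *Under Assumptions 1–4, let all firms be strategic and free to make any non-negative offer.*

*(a) There is an efficient pure Nash equilibrium with settlement cost $mp^K+p^r$.*

*(b) In every pure Nash equilibrium, $\Lambda\le m\max\{0,\eta K-P\}$, where $P$ is the highest full-load offer of an inframarginal firm. In particular, the equilibrium is efficient if some inframarginal firm receives a make-whole payment.*

*Proof.* (a) We have $\underline c^r\ge(r/K)\underline c^K$, and $\sigma\le(1-r/K)\underline c^K$ by (E1). Hence $(r/K)p^K\le p^r\le p^K$, so a non-negative offer has $(b^K,b^r)=(p^K,p^r)$. Let every firm make this offer, and take $a^*$ to be first-ranked. Firm $j$ then earns $\pi_j$. A deviator receives at most $p^r$ if marginal, by (E2). It receives at most $p^K$ if inframarginal, by (E1) and because its rivals' energy offers are at most $p^K/K$.

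(b) Let $a$ be the equilibrium assignment. Suppose that $j$ deviates to $\tilde b$ and is inactive in the resulting assignment $a'$. We claim that $\tilde b^K\ge P$ and $\tilde b^r\ge b_k^r$. If $j$ is inactive under $a$, then $a'=a$ and the claim is (E1) and (E2). Otherwise $a'$ activates a *newcomer*, meaning a firm that is inactive under $a$.

If a newcomer is inframarginal, then (E1) for $a'$ and $a$ gives $\tilde b^K\ge P$. If not, the only newcomer $q$ is marginal. For $j=k$, (E1) for $a'$ gives $\tilde b^K\ge P$. For $j\ne k$, (E4) for $a'$ and (E5) for $a$ give $\tilde b^K\ge b_k^s+b_q^r\ge P$.

Now let $q$ be the marginal firm of $a'$. If $q$ is $k$ or a newcomer, (E2) gives $\tilde b^r\ge b_q^r\ge b_k^r$. Otherwise a newcomer $q'$ is inframarginal. Then (E5) for $a'$ and (E4) for $a$ give $\tilde b^r\ge b_{q'}^K-b_q^s\ge b_k^r$. This proves the claim.

If $P>c_j^K$, the offer $(P-\epsilon,0)$ therefore earns at least $P-\epsilon-c_j^K$. If $b_k^r>c_j^r$, the offer $(0,(b_k^r-\epsilon)/r)$ earns at least $b_k^r-\epsilon-c_j^r$ for small $\epsilon$. A very high offer earns zero. Summing these guarantees over the roles in $a^*$, total profit is at least $mP+b_k^r$ less the minimum cost. Total payments are at most $m\max\{P,\eta K\}+b_k^r$, which gives the bound. □

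We end this section with the setting of Jiang and Sioshansi (2024). They suggest the analogy with two-part tariffs on which the proof rests.

**Proposition 4.** *Let capacities be as in Proposition 2. Suppose that one firm is strategic and may make any non-negative short-lived offers, and that its rivals are price takers with zero fixed costs. Every profit-maximizing choice of offers is efficient, whether make-whole payments are hourly or netted over the day.*

*Proof.* Let $W$ be the rivals' least-cost function, which is convex. If the firm produces $x$ in an hour, its accepted offer is at most $W(D)-W(D-x)$. So is its energy revenue, because either it is marginal or $\eta=W'(D-x)$. Under either rule, its profit is thus at most the sum over hours of $W(D)$ less true system cost. By offering its true costs plus a fixed markup in each hour, it can come arbitrarily close to the largest possible value of this sum. □

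## 5. Centrally Committed Market with Randomized Offers

The proof of Theorem 1 uses deviations that are tailored to the rivals' offers, which a firm does not observe when they are random. We now use deviations that depend only on the firm's own offer. Each of them leaves a truthful offer unchanged, so the equilibrium inequalities hold for price takers as well. We write $y^+=\max\{y,0\}$.

**Lemma 4.** *Suppose that a firm changes its offer without raising $b^K$ or $b^s$.*

*(a) If it was inframarginal, the assignment and price do not change.*

*Suppose that it does not raise $b^r$ either.*

*(b) If it was marginal, it remains active. If, in addition, $b^r$ is unchanged and the new offer violates (E3) or (E5) at the old assignment, it becomes inframarginal.*

*(c) If it was inactive and the new offer violates one of (E1)–(E5) at the old assignment, it becomes active. An inactive firm can become active only in a role for which it has strictly lowered its offer.*

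*Proof.* An assignment can displace the old one only if its cost falls by more than the cost of the old one. This gives (a), the first claim of (b), and the last claim of (c). In the remaining cases, the violated inequality identifies an assignment that costs less than the old optimum. Assignments in which the firm is inactive, or in (b) marginal, have unchanged costs and so cannot be selected. □

A firm *truncates at* $\tau\ge0$ if it replaces its markups by $\min\{\kappa_j,\tau\}$ and $\min\{\rho_j,\tau\}$. This preserves (1) and raises none of $b^K$, $b^r$, and $b^s$. Lemma 4 gives the following immediately.

**Lemma 5.** *A firm with accepted markup $w$ loses at most $(w-\tau)^+$ by truncating at $\tau$. If it was inactive and becomes active, it gains at least $\tau$.*

We can now state the condition on the reserve.

**Definition 3.** *Let $\gamma\ge0$. The reserve is $\gamma$-competitive in an equilibrium if at least one of the following holds.*

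*(R1) Two firms in $\mathcal L$ have $c_j^K\le p^K+\gamma$.*

*(R2) $p^K=\underline c^r+c_M^s$ and, with probability one, some firm $\ell\in\mathcal L$ offers $b_\ell^r\le\underline c^r+\gamma$.*

The two conditions correspond to the two ways of replacing an inframarginal firm. Condition (R1) restricts costs only. Condition (R2) restricts only the lowest part-load offer in the reserve.

For a realized profile of offers, define
$$e=\min\{b_k^s-p^s,\ p^r-b_k^r\}\ \text{ if }k\in\mathcal I,\qquad e=0\ \text{ otherwise}.$$
The key step is to show that a competitive reserve disciplines all accepted offers.

**Proposition 5.** *In a cost-covering equilibrium with a $\gamma$-competitive reserve, there is a bounded random variable $\Delta\ge0$ with $\mathbb E\Delta\le(4m+7)\gamma$ such that, with probability one:*

*(a) $b_i^K\le p^K+\Delta$ for every inframarginal $i$, and $b_k^r\le p^r+\Delta$;*

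*(b) $\Delta+e\ge0$;*

*(c) $g_M\le\Delta+e$ if $M$ is inframarginal.*

The appendix proves this in three parts. Note that (a) bounds every accepted markup by $\pi_j+\Delta$. The next lemma turns this bound on offers into a bound on regrets.

**Lemma 6.** *In the setting of Proposition 5, let $n_{\mathcal I}$ be the number of firms in $\mathcal I$ that are inframarginal. Then*
$$\mathbb E\Big[\sum_{i\in\mathcal I}g_i+e\Big]\le\mathbb E[n_{\mathcal I}\Delta].$$

*Proof.* We first show that, under any cost-covering offers, an inactive firm $i\in\mathcal I$ has $b_i^K\ge p^K$. If a firm in $\mathcal L$ is inframarginal, this follows from (E1). Otherwise the inframarginal set is $(\mathcal I\setminus\{i\})\cup\{M\}$ and $k\in\mathcal L$. Then (E4) gives $b_i^K\ge c_M^s+\underline c^r\ge p^K$.

Let $i\in\mathcal I$ deviate to its true variable cost, with a fixed markup of $\min\{\kappa_i,(\pi_i-\epsilon)^+\}$. If $\pi_i>0$, the preceding paragraph shows that it is then active. Whether or not $\pi_i>0$, its new profit is at least $\min\{\kappa_i,\pi_i\}-\epsilon$. There are three cases.

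- If $i$ was inactive, then $\kappa_i\ge\pi_i=g_i$, and it gains at least $g_i-\epsilon$.
- If $i$ was marginal, then $g_i=p^s-c_i^s$. Hence $\kappa_i-\rho_i=g_i+b_i^s-p^s$ and $\pi_i-\rho_i=g_i+p^r-b_i^r$. It gains at least $g_i+e-\epsilon$.
- If $i$ was inframarginal, then $g_i=0$. By Lemma 4(a), it loses at most $\Delta+\epsilon$.

The expected gain is not positive. Sum over $i$ and let $\epsilon\to0$. □

**Theorem 2.** *Under Assumptions 1–4, consider any cost-covering equilibrium, whether pure, mixed, or correlated, in which the reserve is $\gamma$-competitive. With $\Gamma=4(m+2)^2\gamma$,*
$$\mathbb E\Lambda\le\Gamma+2\sqrt{\pi_M\Gamma}.$$
*Under (R2), $\mathbb E\Lambda\le\Gamma$. If $\gamma=0$, then with probability one the assignment is efficient and the settlement cost is at most $D\bar\eta$.*

*Proof.* Let $n_{\mathcal L}$ be the number of active firms in $\mathcal L$. Each has regret at most $\Delta$, by Proposition 5(a). By (2) and Proposition 5(b) and (c),
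$$\Lambda\le\sum_{i\in\mathcal I}g_i+n_{\mathcal L}\Delta+(\Delta+e)+\pi_M\mathbf 1\{M\text{ inactive}\}.$$
Lemma 6 then gives
$$\mathbb E\Lambda\le\mathbb E[(n_{\mathcal I}+n_{\mathcal L}+1)\Delta]+\pi_M\Pr(M\text{ inactive}).\tag{4}$$

To bound the last term, let $M$ truncate at $\pi_M-\theta$, where $0<\theta\le\pi_M$. Its new part-load offer is at most $p^r-\theta$. If it was active, it loses at most $\Delta+\theta$.

Suppose that it was inactive and that $e<\theta$. If $b_k^r>p^r-\theta$, the new offer violates (E2). Otherwise $k\notin\mathcal L$, so $k\in\mathcal I$ and $b_k^s<p^s+\theta$. Some $q\in\mathcal L$ is then inframarginal, and $b_q^K\ge p^K$, so the new offer violates (E5). In both cases $M$ gains at least $\pi_M-\theta$. The equilibrium condition yields
$$\pi_M\Pr(M\text{ inactive},\ e<\theta)\le\mathbb E[\Delta\mathbf 1\{M\text{ active}\}]+\theta.\tag{5}$$
This also holds trivially for $\theta>\pi_M$.

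By Lemma 6, the non-negative variable $\Delta+e$ has mean at most $(m+1)\mathbb E\Delta\le\Gamma$. Hence $\Pr(e\ge\theta)\le\Gamma/\theta$. Since $n_{\mathcal I}+n_{\mathcal L}+\mathbf 1\{M\text{ active}\}\le m+1$, (4) and (5) give
$$\mathbb E\Lambda\le(m+2)\mathbb E\Delta+\theta+\pi_M\Gamma/\theta\le\Gamma+\theta+\pi_M\Gamma/\theta.$$
Taking the infimum over $\theta>0$ proves the first bound.

Under (R2), $p^s=c_M^s$, so $M$'s truncated full-load offer is at most $p^K-\theta$. Whenever $M$ is inactive, a firm in $\mathcal L$ is active, and the new offer violates (E1) or (E2). Thus (5) holds without the condition $e<\theta$. Letting $\theta\to0$ proves the second bound.

If $\gamma=0$, then $\Lambda=\Delta=0$ almost surely. We have $p^r\le\underline c^r\le r\bar\eta$ and $p^K\le(K/r)\underline c^r\le K\bar\eta$. The settlement bound follows from Proposition 5(a), as in Theorem 1. □

**Corollary 1.** *Under Assumptions 1–4, suppose that the firms in $\mathcal L$ have zero fixed costs and that the cheapest of them is a price taker. Then every cost-covering equilibrium is efficient with probability one.*

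*Proof.* Let $v$ be the price taker's variable cost. By (E2), $c_M^v\le v$. Hence $\underline c^r+c_M^s\le Kv=\underline c^K$, and (R2) holds with $\gamma=0$. □

The corollary covers the market of Proposition 1(b). There, every cost-covering equilibrium under central commitment costs $r$, while self-commitment can cost $K$. It also covers a tight system in which efficiency requires all $m+1$ generators to run, if load curtailment is modeled as a price taker that offers the value of lost load.

## 6. Numerical Examples

Costs and offers are written as (fixed, variable) pairs. The first example compares the designs. The others show that our hypotheses cannot simply be dropped.

### 6.1. Comparison of the Designs

We use one hour of the second example of Jiang and Sioshansi (2024), with $K=20$, $D=34$, and costs $(10,3.5)$, $(0,5)$, and $(0,6)$. Let the first two firms be strategic and the third a price taker. The minimum cost is $150$, and by Corollary 1 every cost-covering equilibrium attains it. Proposition 2 gives the offers $(44,3.5)$ and $(14,5)$, with settlement cost $198$. Under self-commitment, the offers $6$, $5$, and $6$ form an equilibrium with true cost $159$ and settlement cost $204$.

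### 6.2. Below-Cost Offers

Let $K=2$ and $D=3$. Two price takers have costs $(5,0)$ and $(0,4)$, and one strategic firm has cost $(6,0)$. The efficient assignment costs $9$ and leaves the strategic firm inactive. By offering $(0,0)$, that firm becomes inframarginal at price $4$ and earns $2$. Hence every profit-maximizing offer is inefficient. The finding of Jiang and Sioshansi (2024) is therefore general when rivals have no fixed costs (Proposition 4), but can fail when they do.

### 6.3. Long-Lived Offers

Let $K=10$, with demands $11$ and $19$ in two hours. A strategic firm has cost $(0,0)$ and must make one offer for both hours. Two price takers have costs $(0,1)$ and $(0,10)$. Efficiency requires the strategic firm to be inframarginal in both hours. Then (E5) for the first hour gives $b^K\le19$, so it earns at most $38$. The offer $(90,0)$ earns $90$ in the second hour alone.

### 6.4. Daily Netting of Make-Whole Payments

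Suppose that offers are short-lived, but that each firm receives the greater of its daily energy revenue and the daily total of its accepted offers. Let $K=2$ and $D=3$ in each of two hours. Firms 1 and 2 have costs $(0,0)$ and $(0,1)$. Two price takers have costs $(0,4)$ and $(6,0)$. Firm 2 offers $(0,4)$ in the first hour, firm 1 offers $(0,4)$ in the second, and all other offers are truthful.

Firms 1 and 2 earn $12$ and $9$. Under any deviation, firm 1's hourly energy revenues are at most $8$ and $4$, and its accepted offers are at most $6$ and $5$. Firm 2's hourly profits are at most $3$ and $6$ under either measure. Thus the offers form a pure equilibrium. They are cost-covering, yet the second hour is dispatched inefficiently.

### 6.5. Unequal Capacities

Let $D=3$. Two strategic firms have capacity $2$ and zero costs. Two price takers have capacity $4$ and cost $(3,0)$. A strategic firm earns a positive profit only if the two strategic offers total at most $3$.

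It is a mixed Nash equilibrium for each strategic firm to offer $(1,0)$ or $(2,0)$ with equal probability. The outcome is inefficient with probability $1/4$, although the reserve consists of two identical price takers. It is also an inefficient pure equilibrium for both to offer $(4,0)$, so Proposition 2(a) needs its condition on inactive firms.

### 6.6. Uncompetitive Reserve

Let $K=2$ and $D=3$. Firms 1–4 are strategic, with costs $(4,0)$, $(0,1)$, $(0,4)$, and $(0,4)$. Firm 5 is a price taker with cost $(6,0)$. Table 1 lists four equally likely profiles of offers.

**Table 1: An Inefficient Correlated Equilibrium**

| State | Firm 1 | Firm 2 | Firms 3, 4 | Inframarginal | Marginal | True Cost |
|---|---|---|---|---|---|---|
| A | (5, 0) | (3, 1) | (0, 4) | 1 | 2 | 5 |
| B | (5, 0) | (2, 2) | (0, 4) | 1 | 2 | 5 |
| C | (6, 0) | (2, 2) | (0, 8) | 1 | 2 | 5 |
| D | (6, 0) | (3, 1) | (0, 4) | 2 | 3 or 4 | 6 |

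We check Definition 2 for each firm.

- Firms 3 and 4 cannot be inframarginal, nor marginal with $b^r>4$, in any state. They cannot profit.
- Firm 1 earns nothing if marginal. If inframarginal it receives its offer, which is at most $5$ in A and D and at most $6$ in B and C. Given either of its offers, its expected profit is at most $1$, which it attains.
- Firm 2 cannot be inframarginal in A, B, or C. It earns the most possible in A and D, namely $3$ and $6$. It earns $3$ in B and C, whereas raising $b^r$ above $4$ would yield $0$ in B and at most $5$ in C.

The expected loss is $1/4$. Thus Theorem 1 does not extend to correlated equilibria without some further condition.

## 7. Concluding Remarks

Make-whole payments are often viewed as an invitation to manipulate offers. In the market that we study, they also keep manipulation from distorting dispatch. A firm can collect its rent through its fixed offer, and so need not give up output to raise the price. With equal capacities, hourly offers and settlement, and no understatement of cost, every pure equilibrium is efficient. If the reserve is competitive, so is every mixed or correlated equilibrium with bounded offers. Self-commitment has no such guarantee.

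The examples show which design choices matter. Short-lived offers are not enough by themselves, because netting make-whole payments over the day can restore inefficiency. With hourly settlement and equal capacities, an inefficient pure equilibrium must involve an offer that is *below* cost in one of its parts. Screens that look only for high offers do not detect this behavior.

Several questions remain open. We do not know whether a cost-covering mixed Nash equilibrium, with independent offers, can be inefficient when the reserve is not $0$-competitive, since Section 6.6 uses correlation. We do not claim that the bounds in Theorem 2 are tight. Our comparison of settlement costs covers only pure equilibria of the self-committed design. Finally, the results do not address binding offer caps, firms with several units, private cost information, or network and intertemporal constraints.

## Appendix A. Proof of Proposition 5

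Under each of (R1) and (R2), we define a bounded $\Delta\ge0$ that satisfies (a)–(c) and
$$(t-\gamma)\Pr(\Delta>t+\gamma)\le(m+1)\,\mathbb E(\Delta-t)^+\qquad\text{for all }t>\gamma.\tag{A.1}$$
To obtain (A.1), we give the firms unilateral deviations with two properties:

1. An active firm loses at most $(\Delta-t)^+$, and an inactive firm loses nothing.
2. Whenever $\Delta>t+\gamma$, some firm gains at least $t-\gamma$.

Summing the firms' equilibrium conditions then gives (A.1). The last part of the proof deduces the bound on $\mathbb E\Delta$.

*Proof under (R1).* Let $\Delta$ be the largest of the following numbers:

- $0$ and $b_k^r-p^r$;
- $b_i^K-p^K$ and $b_i^s+b_k^r-p^K$, for inframarginal $i$;
- $p^s-b_k^s$, if $k\in\mathcal I$.

Claims (a) and (b) are immediate. If $M$ is inframarginal, then $g_M=c_M^s-p^s\le b_M^s-p^s$. This is at most $b_k^s-p^s$ by (E3), and at most $\Delta+p^r-b_k^r$ by the definition of $\Delta$. These bounds give (c) if $k\in\mathcal I$. If $k\in\mathcal L$, then $b_k^r\ge p^r$ and the second bound gives (c).

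Let each firm $j$ deviate by truncating at $\pi_j+t$. Property 1 follows from (a) and Lemma 5. For property 2, it suffices to find an inactive firm whose new offer violates one of (E1)–(E5).

The members of $\mathcal I$ and the two firms in (R1) all have truncated full-load offers of at most $p^K+t+\gamma$. There are $m+2$ of them, so one, say $j$, is inactive. If $\Delta>t+\gamma$, one of three cases occurs.

First, suppose that $b_i^K$ or $b_i^s+b_k^r$ exceeds $p^K+t+\gamma$ for an inframarginal $i$. Then $j$'s new offer violates (E1) or (E4).

Second, suppose that $b_k^r>p^r+t+\gamma$. At least two firms $q$ satisfy $c_q^r+\pi_q=p^r$. One is $M$. If $p^r=\underline c^r$, another lies in $\mathcal L$. Otherwise $p^s=\sigma$, and another is a firm in $\mathcal I$ with $c_q^s=\sigma$. Choose such a $q\ne k$. If $q$ is inactive, its new offer violates (E2). If $q$ is inframarginal, then $c_q^K+\pi_q\ge p^K$ gives $b_q^s\ge c_q^s\ge p^s$, and the first case applies with $i=q$.

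Third, suppose that $k\in\mathcal I$ and $b_k^s<p^s-t-\gamma$. Since $b_M^s\ge p^s$, (E3) shows that $M$ is not inframarginal. Hence $M$ is inactive and some $q\in\mathcal L$ is inframarginal. Firm $M$'s new part-load offer is at most $p^r+t$, and $b_q^K\ge p^K$, so (E5) is violated. □

*Proof under (R2).* Here $p^r=\underline c^r$ and $p^s=c_M^s$. Let $\mathcal N=\mathcal I\cup\{M\}$. Every $j\in\mathcal N$ has $c_j^K+\pi_j=p^K$ and $c_j^s\le p^s$. The firm $\ell$ of (R2), which may depend on the realization, has
$$b_\ell^r\le p^r+\gamma,\qquad b_\ell^s\ge p^s-\gamma,\tag{A.2}$$
where the second inequality uses $b_\ell^K\ge p^K$. Put $z_j=\max\{b_j^K-p^K,\,b_j^s-p^s\}$. Let $\Delta$ be the largest of $\gamma$, $b_k^r-p^r$, and the $z_i$ of the inframarginal firms.

Claim (a) is immediate. For (b), it suffices to show that $b_k^s\ge p^s-\gamma$ when $k\in\mathcal I$. If $M$ or $\ell$ is inframarginal, this follows from (E3). Otherwise both are inactive and another firm in $\mathcal L$ is inframarginal, so it follows from (E5) and (A.2). Claim (c) follows from (b), because $g_M=0$ when $M$ is inframarginal.

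Only the firms in $\mathcal N$ deviate. Each truncates at $\pi_j+t$. Then, holding its part-load offer fixed, it lowers its step to $p^s+t$ if the step is larger. The result is
$$\tilde b_j^K=\min\{b_j^K,\ p^K+t,\ b_j^r+p^s+t\},\qquad \tilde b_j^r=\min\{b_j^r,\ p^K+t-c_j^s\}.\tag{A.3}$$
The second operation raises the fixed offer and leaves the step above $c_j^s$, so the new offer is cost-covering. None of $b^K$, $b^r$, and $b^s$ rises.

By Lemma 4, an inframarginal firm loses at most $b_j^K-\tilde b_j^K=(z_j-t)^+$. A marginal firm remains active with markup at least $\min\{\rho_j,\pi_j+t\}$. This proves property 1.

A firm can gain in two ways.

- An inactive firm in $\mathcal N$ that becomes active gains at least $t$. This follows from Lemma 4(c), because every offer that (A.3) strictly lowers retains a markup of at least $t$.
- Suppose that $k\in\mathcal N$ and $b_k^r\le p^r+\gamma$. Then (A.3) leaves $b_k^r$ unchanged. If $k$ becomes inframarginal, its full-load offer has been strictly lowered, so $\tilde b_k^s\ge p^s+t-\gamma$. It gains at least $\tilde b_k^s-c_k^s\ge t-\gamma$.

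We show that one of these occurs whenever $\Delta>t+\gamma$.

Suppose first that all firms in $\mathcal N$ are active. Then $k\in\mathcal N$ and $\ell$ is inactive, so $b_k^r\le p^r+\gamma$ by (E2). Hence $z_i>t+\gamma$ for some inframarginal $i$. Recall that $\tilde b_k^s\le p^s+t$. If $b_i^s>p^s+t+\gamma$, then $k$'s new offer violates (E3). If $b_i^K>p^K+t+\gamma$, it violates (E5) with $\ell$ as the inactive firm. By Lemma 4(b), $k$ becomes inframarginal.

Suppose next that some $j\in\mathcal N$ is inactive. Its new full-load offer is at most $p^K+t$. There are three cases.

- If $b_i^K>p^K+t+\gamma$ for an inframarginal $i$, then $j$'s new offer violates (E1).
- If $b_k^r>p^r+t+\gamma$, then $\ell$ is neither marginal nor, by (E2), inactive. Thus $\ell$ is inframarginal, and (A.2) gives $b_\ell^s+b_k^r>p^K+t$. Firm $j$'s new offer violates (E4).
- Otherwise $b_i^s>p^s+t+\gamma$ for an inframarginal $i$. If $b_k^r\ge p^r$, then $j$'s new offer violates (E4). If $b_k^r<p^r$, then $k\in\mathcal N$, and $k$'s new offer violates (E3).

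This proves property 2. □

*Proof of the bound on $\mathbb E\Delta$.* Suppose that $\gamma=0$ and that $\Delta$ has essential supremum $\delta>0$. For $0<t<\delta$, (A.1) implies $t\le(m+1)(\delta-t)$, which fails for $t$ near $\delta$. Hence $\Delta=0$ almost surely.

For $\gamma>0$, let $t_n=(4m+5+n)\gamma$ and $y_n=\mathbb E(\Delta-t_n)^+$ for $n\ge0$. Since $t_n-\gamma\ge4(m+1)\gamma$, (A.1) gives
$$y_{n+1}-y_{n+2}\le\gamma\Pr(\Delta>t_{n+1})\le y_n/4.$$
We claim that $y_n\ge2y_{n+1}$ for all $n$. This holds for large $n$, because $\Delta$ is bounded. If it holds for $n+1$, then $y_n\ge4(y_{n+1}-y_{n+2})\ge2y_{n+1}$, so backward induction proves the claim. Therefore $y_0\le2(y_0-y_1)\le2\gamma$, and
$$\mathbb E\Delta\le t_0+y_0\le(4m+7)\gamma.\qquad\square$$
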